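# Sharp Transferability Rates for Min-Sliced Transport Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliced transport plan couples two measures by sorting them along a scalar function, the slicer. Liu, Akbari, Díaz Martín, NaderiAlizadeh and Kolouri proved that minimizers of a Laplace-smoothed sliced cost transfer between nearby pairs of measures on a fixed countable set. Their theorem gives no rate. We prove transferability for continuous distributions, with an optimal rate. For measures of bounded Riesz $s$-energy, $s>1$, a Wasserstein perturbation of size $\tau$ changes the excess cost of every slicer by $O(\tau^\theta)$, where $\theta=\min\{1,2(s-1)/(s+3)\}$. No larger exponent is possible. For the quadratic cost, the target measures may be arbitrary. In dimension $s<1$ the optimal exponent is $1-s$, and in dimension one transferability can fail. The mini-batch objective with batch size $B$ needs no dimension hypothesis: it is Lipschitz in the measures, with a constant of exact order $\sqrt B$.

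## 1 Introduction

Optimal transport (OT) is widely used to match distributions, but exact plans are expensive to compute. Sliced plans are a cheap substitute: one maps both measures to the line, matches them in increasing order, and lifts the matching back [2, 3, 4]. A learned nonlinear slicer can improve the plan considerably [5]. Learning it is most worthwhile when it can be reused on related problems.

Liu et al. [1] gave a guarantee for such reuse. They add a random linear function to the slicer and minimize the expected cost $J_\eta$ over a Lipschitz class. Their transferability theorem [1, Theorem 3.4(2)] states that every optimal slicer of a slightly perturbed pair is close to an optimal slicer of the original pair. All measures must live on one countable compact set, and the proof is by compactness.

Their appendix adds an estimate for the quadratic cost on a set of $n$ points. It bounds the change of $J_\eta$ under a perturbation of size $\tau$ by $C\tau+2\,\mathrm{diam}(\mathcal X)^2\delta$, where $\delta>\binom n2(1-e^{-L/\eta})$. Here $L$ is the Lipschitz bound and $\eta$ is the noise level. The second term does not vanish with $\tau$, and the estimate is vacuous unless $\eta$ is at least of order $Ln^2$.

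Tanguy, Chapel and Delon [6] define lifted plans for general measures, where a measure can have positive cost to itself. More recent work identifies optimal slicers for a tie-broken $W_1$ objective at a fixed pair [7], and amortizes OT through sliced potentials [8]. To our knowledge, no transferability theorem for $J_\eta$ covers continuous distributions. The argument of [1] cannot reach them, because it needs the perturbed slicer to be injective.

In this work we replace injectivity by stability of the conditional measures on the level sets of the slicer.

**Contributions.**

1. We prove transferability for measures of dimension $s>1$, with an explicit Hölder rate, for every noise level and every cost exponent $p\ge1$. The rate is Lipschitz for $s\ge5$. The same theorem treats $s<1$ and contains the result of [1].
2. We show that all these exponents are optimal, and that transferability fails for the uniform measure on two parallel segments.
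3. We prove transferability for the mini-batch objective and arbitrary measures, with the optimal dependence on the batch size.

## 2 Preliminaries

Let $\mathcal X$ be a compact subset of the closed unit ball of $\mathbb R^d$. Any compact set is of this form after rescaling. We write $|\cdot|$ for the Euclidean norm, $\mathcal P(\mathcal X)$ for the Borel probability measures on $\mathcal X$, and $W_q$ for the Euclidean $q$-Wasserstein distance. As in [1], the transport cost is $\|x-y\|_p^p=\sum_i|x_i-y_i|^p$, with $p\ge1$.

**Definition 2.1 (Dimension classes).** For $s>1$, let $\mathcal C_s(K)$ consist of the $\mu\in\mathcal P(\mathcal X)$ whose Riesz energy satisfies
$$\iint|x-y|^{-s}\,d\mu(x)\,d\mu(y)\le K.$$
For $0<s<1$, let $\mathcal C_s(K)$ consist of the $\mu\in\mathcal P(\mathcal X)$ that are, for every $k\ge1$, within $W_1$-distance $Kk^{-1/s}$ of a measure in $\mathcal P(\mathcal X)$ with at most $k$ support points.

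The first condition says that the dimension is at least $s$, and the second that it is at most $s$. For example, a bounded density on a compact smooth $k$-dimensional submanifold has finite $s$-energy for every $s<k$.

### 2.1 Sliced Transportation Plans

We use the lift by disintegration of [4, 6].

**Definition 2.2 (Lifted plan).** Let $g:\mathcal X\to\mathbb R$ be continuous, and let $Q_\mu$ be the quantile function of $g_\#\mu$. For $u\in(0,1)$, let $\mu^u$ be the conditional law of $X\sim\mu$ given $g(X)=Q_\mu(u)$. The lifted plan is
$$\gamma_g=\int_0^1\mu^u\otimes\nu^u\,du .$$

This coupling of $\mu$ and $\nu$ projects to the monotone plan on the line. When $g$ is injective, it is the unique lift used in [1].

## 3 Method and Theoretical Results

### 3.1 Transferability

**Definition 3.1 (Perturbed slicers).** Fix $\eta>0$ and a positive definite matrix $\Sigma$. Let $\beta>0$ be random, with $\beta^2/\eta^2$ standard exponential. Given $\beta$, let $\xi\sim\mathcal N(0,\beta^2\Sigma)$. Then $\xi$ has the Laplace law $\mathsf{Lap}_d(\eta^2\Sigma)$ of [1]. The perturbation of a slicer $f$ is
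$$g(x)=f(x)+\langle\xi,x\rangle .$$

**Assumption 3.2.** For $L,M>0$, let $\mathcal F_{L,M}$ be the set of $L$-Lipschitz functions on $\mathcal X$ bounded by $M$. The slicer class $\mathcal F$ is a nonempty subset of $\mathcal F_{L,M}$ that is closed, hence compact, in the uniform norm.

**Definition 3.3 (Smoothed objective and excess cost).** Set
$$J_\eta(\mu,\nu;f)=\mathbb E\int\|x-y\|_p^p\,d\gamma_g,\qquad \mathcal E(\mu,\nu;f)=J_\eta(\mu,\nu;f)-\inf_{\mathcal F}J_\eta(\mu,\nu;\cdot).$$
For two pairs $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$, put
$$\tau=W_2(\mu_1,\mu_2)+W_2(\nu_1,\nu_2),\qquad \Delta=\sup_{f\in\mathcal F}\big|\mathcal E(\mu_1,\nu_1;f)-\mathcal E(\mu_2,\nu_2;f)\big|.$$

Thus a slicer that is $\varepsilon$-optimal for one pair is $(\varepsilon+\Delta)$-optimal for the other. The theorem of [1] establishes the following property for countable $\mathcal X$ and fixed $(\mu_2,\nu_2)$.

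> **(T)** For each $\varepsilon>0$, once $\tau$ is small enough, every minimizer $f_1^\star$ of $J_\eta(\mu_1,\nu_1;\cdot)$ satisfies $\|f_1^\star-f_2^\star\|_\infty<\varepsilon$ for some minimizer $f_2^\star$ of $J_\eta(\mu_2,\nu_2;\cdot)$.

Unless stated otherwise, constants $C,c>0$ depend only on $d,p,\Sigma,\eta,L,M$, and on $s,K$ when these occur. Define
$$\theta(s)=\begin{cases}1-s,&0<s<1,\\[2pt] \dfrac{2(s-1)}{s+3},&1<s\le5,\\[6pt] 1,&s\ge5.\end{cases}$$

**Theorem 3.4 (Transferability).**

1. Let $s>1$. If all four measures belong to $\mathcal C_s(K)$, then
$$\Delta\le2\sup_{f\in\mathcal F}\big|J_\eta(\mu_1,\nu_1;f)-J_\eta(\mu_2,\nu_2;f)\big|\le C\tau^{\theta(s)}.\tag{1}$$
For $p=2$ it suffices that $\mu_1,\mu_2\in\mathcal C_s(K)$, with $\nu_1,\nu_2$ arbitrary.
2. Let $0<s<1$. If $\mu_2,\nu_2\in\mathcal C_s(K)$, then (1) holds for arbitrary $\mu_1,\nu_1$. If $\mu_2,\nu_2$ each have at most $n$ support points, it holds with right-hand side $Cn\tau$.
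3. Property (T) holds in each of these settings, with $(\mu_1,\nu_1)$ ranging over the pairs allowed there. It also holds for arbitrary $(\mu_1,\nu_1)$ if either $\mu_2$ or $\nu_2$ is concentrated on a Borel set of zero one-dimensional Hausdorff measure.

The last statement contains the theorem of [1]. The rates also quantify (T). Let $m_\varepsilon>0$ be the least excess cost, for the second pair, among slicers at distance at least $\varepsilon$ from its minimizers. Since $\mathcal E(\mu_2,\nu_2;f_1^\star)\le\Delta$, the conclusion of (T) holds as soon as $C\tau^{\theta(s)}<m_\varepsilon$.

Part 1 is the main result, and its proof is in Appendix A. The energy bound gives the projected densities $\sigma=(s-1)/2$ derivatives on average. For $\sigma\le2$, smoothing them at scale $\alpha$ costs $\alpha^\sigma$, while the smoothed problem moves by $\tau\alpha^{\sigma/2-1}+\tau^2\alpha^{-2}$. Balancing these terms gives $\theta(s)$. The argument uses no lower bound on any density.

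### 3.2 Sharpness

**Theorem 3.5 (Lower bounds).** Let $d\ge2$, let $\mathcal X$ be the unit ball, and let $\mathcal F=\mathcal F_{L,M}$. The following hold for all $p,\Sigma,\eta,L,M$.

1. For each $s\in(0,d)\setminus\{1\}$ there are $K,c>0$ and a sequence of quadruples in $\mathcal C_s(K)$ with $0<\tau\to0$ and $\Delta\ge c\tau^{\theta(s)}$.
2. For $s<1$ these measures can be chosen with $2n$ support points each, $n\to\infty$, so that an exact minimizer satisfies $\mathcal E(\mu_2,\nu_2;f_1^\star)\ge c\max\{\tau^{1-s},n\tau\}$.
3. Property (T) fails when $\mu_2=\nu_2$ is the uniform measure on two suitable parallel segments, even for finitely supported $\mu_1,\nu_1$.

For $s\ge d$ the energy class is empty, so part 1 covers every relevant $s$. Part 3 shows that zero length cannot be weakened to finite length in Theorem 3.4(3). The examples are constructed in Appendix B.

### 3.3 Mini-batch Training

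Slicers are usually trained on batches. Let $\hat\mu_B,\hat\nu_B$ be independent empirical measures of $B$ i.i.d. samples from $\mu$ and $\nu$, and set
$$J_{\eta,B}(\mu,\nu;f)=\mathbb E\,J_\eta(\hat\mu_B,\hat\nu_B;f).$$
This is the population mini-batch loss of [1, Appendix B], evaluated at the perturbed slicer and averaged. On a dataset it corresponds to sampling with replacement.

**Theorem 3.6 (Mini-batch transferability).** For all $\mu_1,\nu_1,\mu_2,\nu_2\in\mathcal P(\mathcal X)$ and $B\ge1$,
$$\sup_{f\in\mathcal F}\big|J_{\eta,B}(\mu_1,\nu_1;f)-J_{\eta,B}(\mu_2,\nu_2;f)\big|\le C\sqrt B\,\big(W_1(\mu_1,\mu_2)+W_1(\nu_1,\nu_2)\big).$$
Property (T) holds for $J_{\eta,B}$ at every pair. In the setting of Theorem 3.5, the order $\sqrt B$ is optimal.

*Proof sketch.* When two source points exchange ranks, their partners are consecutive order statistics of the target batch. Away from the extreme ranks, the laws of these partners differ by $O(B^{-1/2})$ in total variation. A monotonicity argument shows that exchanges cannot concentrate at the extreme ranks. The full proof is in Appendix C. ∎

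For example, let $d\ge3$ and let $\mu_1,\nu_1$ be empirical measures of $n$ samples from arbitrary $\mu_2,\nu_2$. Their expected $W_1$ errors are $O(n^{-1/d})$ [17]. Every minimizer of the empirical mini-batch objective therefore has expected excess cost $O(\sqrt B\,n^{-1/d})$ for the population mini-batch objective.

## 4 Conclusion

The transferability of slicers depends on the dimension of the data. It holds with sharp exponents on both sides of dimension one and can fail at dimension one. Mini-batching restores it for all measures.

Two questions remain open here. For $s>1$, our lower bound concerns the excess cost uniformly over slicers, and exact minimizers might transfer faster. Also, the exponent is optimal for the energy classes, but it might improve on narrower ones, such as bounded densities in dimension $d\le5$.

## Appendix A. Transferability

A tilde marks objects built from $(\tilde\mu,\tilde\nu,\tilde f)$ with the same $\xi$. Conditional laws and densities are chosen jointly measurable in $\xi$. We write $\mathbb E_\beta$ for expectation given $\beta$. The density of $\beta$ is proportional to $\beta e^{-\beta^2/\eta^2}$, so
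$$\mathbb E\big[(1+\beta)^k\beta^{-q}\big]<\infty\qquad\text{for all }k\text{ and all }q<2.\tag{2}$$

**1. Basic estimates.**

With $\pi^i$ the $i$-th coordinate map, define
$$D(\mu,f;\tilde\mu,\tilde f)=\sum_{i=1}^d\mathbb E\int_0^1W_1(\pi^i_\#\mu^u,\pi^i_\#\tilde\mu^u)\,du .$$
This quantity is at most $2d$ and satisfies the triangle inequality. Each term $|x_i-y_i|^p$ of the cost is $p2^{p-1}$-Lipschitz in each variable. Hence
$$|J_\eta(\mu,\nu;f)-J_\eta(\tilde\mu,\tilde\nu;\tilde f)|\le p2^{p-1}\big(D(\mu,f;\tilde\mu,\tilde f)+D(\nu,f;\tilde\nu,\tilde f)\big).\tag{3}$$

Let $(X,\tilde X)$ be a coupling of $\mu$ and $\tilde\mu$, independent of $\xi$, and write $\mathbf E$ for expectation over it. Put $\xi_0=1$, $V_0=\tilde f(\tilde X)-f(X)$, and $V_i=\tilde X_i-X_i$ for $1\le i\le d$. Then
$$V:=\tilde g(\tilde X)-g(X)=\sum_{i=0}^d\xi_iV_i,\qquad |V_i|\le C\big(|X-\tilde X|+\|f-\tilde f\|_\infty\big).\tag{4}$$

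**Lemma A.1 (Anti-concentration).** Let $H(\xi,a)\ge0$ be measurable and nondecreasing in $a>0$. Suppose there is a unit vector $e$ with $\int_{\mathbb R}H(\xi+te,a)\,dt\le a$ for all $\xi,a$. Then $\mathbb E\,H(\xi,a(1+|\xi|))\le Ca$. In particular, for $x,z\in\mathcal X$,
$$|z-x|\;\mathbb P\big(|g(z)-g(x)|\le a(1+|\xi|)\big)\le Ca.\tag{5}$$

*Proof.* Given $\beta$, the density of $\xi$ on the shell $(k-1)\beta\le|\xi|<k\beta$ is at most $C\beta^{-d}e^{-ck^2}$. By Fubini's theorem, the integral of $H(\cdot,a(1+k\beta))$ over this shell is at most $C(k\beta)^{d-1}a(1+k\beta)$. Summing over $k\ge1$ gives $Ca(1+1/\beta)$, and (2) applies. For (5), take $e$ parallel to $z-x$ and $H=\frac12|z-x|\,\mathbf 1\{|g(z)-g(x)|\le a\}$. ∎

**2. Regularity of the projected densities.**

In steps 2–4 we assume $\mu,\tilde\mu\in\mathcal C_s(K)$ with $1<s\le5$. This covers all $s>1$, because $\mathcal C_s(K)\subset\mathcal C_5(2^{s-5}K)$ for $s>5$. Let $\delta\in(0,1]$ satisfy $\delta\ge W_2(\mu,\tilde\mu)+\|f-\tilde f\|_\infty$, and let $(X,\tilde X)$ be optimal for $W_2$. Set
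$$\sigma=\frac{s-1}2\in(0,2],\qquad N=1+\beta^{-s/2},\qquad \alpha=(\delta^2/N)^{1/(2+\sigma)}\le1 .$$
With this choice,
$$\epsilon_\beta:=N\alpha^\sigma=\delta^2\alpha^{-2}=\delta\,(N\alpha^{\sigma-2})^{1/2}=N^{2/(2+\sigma)}\delta^{\theta(s)}.\tag{6}$$
We write $a\lesssim b$ for $a\le C(1+\beta)^Cb$. Since $s/(2+\sigma)\le5/4$, it follows from (2) that
$$0\le Y\lesssim\epsilon_\beta+\delta+\delta/\beta\quad\Longrightarrow\quad\mathbb E\,Y\le C\delta^{\theta(s)}.\tag{7}$$

For bounded Borel $\phi$, let $A^\phi=g_\#(\phi\mu)$, and put $\rho=A^1$. These measures are supported in $I=[-M-|\xi|,M+|\xi|]$. Let $F_*$ denote the convolution of $F$ with $\frac1{2\alpha}e^{-|t|/\alpha}$. Let $\mathcal I(F)=\int (F')^2/F$ be the Fisher information, with $\mathcal I(0)=0$.

The next lemma combines Kaufman's energy method [9, 10] with an inequality of Lions and Villani [11].

**Lemma A.2 (Smoothing).** For each $\beta$ there is a function $\Lambda\ge0$, independent of $\phi$, such that
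$$\mathbb E_\beta|\widehat{A^\phi}(\omega)|^2\le\|\phi\|_\infty^2\Lambda(\omega),\qquad\int|\omega|^{2\sigma}\Lambda(\omega)\,d\omega\le CN^2.\tag{8}$$
In particular, $A^\phi$ almost surely has an $L^2$ density, which we denote by the same symbol. If $0\le\phi\le1$, then
$$\mathbb E_\beta\|A^\phi-A^\phi_*\|_1\lesssim\epsilon_\beta,\qquad\mathbb E_\beta\,\mathcal I(A^\phi_*)\lesssim N\alpha^{\sigma-2}.\tag{9}$$

*Proof.* Expand $|\widehat{A^\phi}(\omega)|^2$ as a double integral and average over the Gaussian vector. The factor $e^{-i\omega(f(x)-f(y))}$ has modulus one, so the first bound holds with
$$\Lambda(\omega)=\iint e^{-\beta^2\omega^2(x-y)^\top\Sigma(x-y)/2}\,d\mu(x)\,d\mu(y).$$
Integrating against $|\omega|^{s-1}$ gives at most $C\beta^{-s}K$. This proves (8).

Let $F=A^\phi$ be nonnegative and nonzero. Then $F_*>0$ and $F_*-F=\alpha^2F_*''$. Since $z^2/(1+z^2)\le|z|^\sigma$, Plancherel's theorem gives
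$$\|F_*''\|_2\le C\alpha^{\sigma-2}\big\||\omega|^\sigma\hat F\big\|_2 .$$
We have $|F_*'|\le F_*/\alpha$, and $F_*$ decays exponentially. Integration by parts therefore yields
$$\int\frac{(F_*')^4}{F_*^2}=3\int F_*''\,\frac{(F_*')^2}{F_*},\qquad\text{so}\qquad\big\|(F_*')^2/F_*\big\|_2\le3\|F_*''\|_2 .$$
On each component of $\mathbb R\setminus I$, both $F_*''$ and $(F_*')^2/F_*$ are multiples of $e^{-|t|/\alpha}$. Their $L^1$ norms are thus at most $C(1+|\xi|)^{1/2}$ times their $L^2$ norms. Now (9) follows from (8) and the Cauchy–Schwarz inequality. ∎

**Lemma A.3 (Stability in total variation).** For $0\le\phi\le1$,
$$\mathbb E_\beta\|A^\phi-\tilde A^\phi\|_1\lesssim\epsilon_\beta+\mathbf E|\phi(X)-\phi(\tilde X)|.$$

*Proof.* Let $\psi=\operatorname{sign}(A^\phi-\tilde A^\phi)$. This function of $(\xi,t)$ vanishes for $t\notin I$, and the norm to be bounded equals $\int\psi\,(A^\phi-\tilde A^\phi)\,dt$.

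Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $P_h$ be the Fourier multiplier $\chi(h\omega)$ in the variable $t$. Then $\|(P_h\psi)^{(k)}\|_\infty\le Ch^{-k}$ for $k=0,1,2$.

By Plancherel's theorem and (8), the contribution of $\psi-P_\alpha\psi$ has conditional expectation $\lesssim N\alpha^\sigma=\epsilon_\beta$. The contribution of $P_\alpha\psi$ is
$$\mathbf E\big[\phi(X)\,P_\alpha\psi(g(X))-\phi(\tilde X)\,P_\alpha\psi(g(X)+V)\big].$$
By Taylor's formula, this is at most
$$C\,\mathbf E|\phi(X)-\phi(\tilde X)|+C\alpha^{-2}\mathbf EV^2-\mathbf E\big[\phi(X)\,V\,(P_\alpha\psi)'(g(X))\big].$$
The middle term has conditional expectation $\lesssim\delta^2\alpha^{-2}=\epsilon_\beta$. In the last term, insert (4), take $\mathbb E_\beta$ first, and apply Cauchy–Schwarz in $\mathbf E$. In view of (6), it remains to prove, for each $0\le i\le d$, that
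$$\int U^2\,d\mu\lesssim N\alpha^{\sigma-2},\qquad\text{where } U(x)=\mathbb E_\beta\big[\xi_i\,(P_\alpha\psi)'(g(x))\big].\tag{10}$$

We telescope the square over dyadic scales, as in the paraproduct decomposition [12]. Let $h_j=2^{m-j}\alpha$ for $0\le j\le m$, with $m$ chosen so that $h_0\in(\frac12,1]$. Define $U_j$ like $U$, with $h_j$ in place of $\alpha$. Then $\|U_j\|_\infty\lesssim h_j^{-1}$. With $b_j=U_j+U_{j-1}$,
$$\int U^2d\mu=\int U_0^2\,d\mu+\sum_{j=1}^m\mathbb E_\beta\Big[\xi_i\int\big((P_{h_j}-P_{h_{j-1}})\psi\big)'\,A^{b_j}\,dt\Big].$$

For fixed $\beta$, the function $b_j$ does not depend on $\xi$, so (8) applies to it. The $j$-th multiplier is supported in $\Omega_j=\{\frac1{2h_j}\le|\omega|\le\frac2{h_j}\}$. On this set, $|\omega|\,\|b_j\|_\infty\lesssim\alpha^{\sigma-2}|\omega|^\sigma$, because $\sigma\le2$. By Plancherel and Cauchy–Schwarz, the $j$-th term is
$$\lesssim\alpha^{\sigma-2}\int_{\Omega_j}\big(\mathbb E_\beta\,\xi_i^2|\hat\psi(\omega)|^2\big)^{1/2}\,|\omega|^\sigma\Lambda(\omega)^{1/2}\,d\omega .$$
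The sets $\Omega_j$ have bounded overlap, and $\|\psi\|_2^2\le|I|$. Summing over $j$ and applying Cauchy–Schwarz in $\omega$ gives $\lesssim N\alpha^{\sigma-2}$. Finally, $\int U_0^2\,d\mu\lesssim1\le N\alpha^{\sigma-2}$. This proves (10). ∎

**3. Stability of the conditional measures.**

**Lemma A.4 (Ratios along quantiles).** Let $\rho,\tilde\rho$ be probability densities on $\mathbb R$ with quantile functions $Q,\tilde Q$. Let $0\le A\le\rho$ and $0\le\tilde A\le\tilde\rho$. Then
$$\begin{aligned}\int_0^1\Big|\frac A\rho(Q(u))-\frac{\tilde A}{\tilde\rho}(\tilde Q(u))\Big|\,du\le{}&\|A-\tilde A\|_1+\|\rho-\tilde\rho\|_1+2\|A-A_*\|_1+3\|\rho-\rho_*\|_1\\&+C\big(\mathcal I(A_*)+\mathcal I(\rho_*)\big)^{1/2}\,W_2(\rho,\tilde\rho).\end{aligned}$$

*Proof.* Put $q=A_*/\rho_*\in[0,1]$. Replacing $A/\rho$ by $q$ changes the integral by at most
$$\|A-q\rho\|_1\le\|A-A_*\|_1+\|\rho-\rho_*\|_1 .$$
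Replacing $\tilde A/\tilde\rho$ by $q$ costs at most this amount plus $\|A-\tilde A\|_1+\|\rho-\tilde\rho\|_1$. What remains is $\int|q-q\circ T|\,\rho$, where $T$ is the monotone map from $\rho$ to $\tilde\rho$.

For all $t,t'$,
$$\sqrt{\rho_*(t)}\big(\sqrt{q(t)}-\sqrt{q(t')}\big)=\sqrt{A_*(t)}-\sqrt{A_*(t')}+\sqrt{q(t')}\big(\sqrt{\rho_*(t')}-\sqrt{\rho_*(t)}\big).$$
Let $\mathcal M$ be the sum of the uncentered Hardy–Littlewood maximal functions of $(\sqrt{A_*})'$ and $(\sqrt{\rho_*})'$. The identity gives
$$\sqrt{\rho_*(t)}\,|q(t)-q(t')|\le2\mathcal M(t)\,|t-t'| .$$
The $L^2$ maximal inequality gives $\|\mathcal M\|_2^2\le C(\mathcal I(A_*)+\mathcal I(\rho_*))$. Since $\rho\le|\rho-\rho_*|+\sqrt{\rho\rho_*}$,
$$\int|q-q\circ T|\,\rho\le\|\rho-\rho_*\|_1+2\int\mathcal M(t)\,|t-T(t)|\sqrt{\rho(t)}\,dt .$$
The last integral is at most $\|\mathcal M\|_2\,W_2(\rho,\tilde\rho)$. ∎

**Proposition A.5.** Under the assumptions of step 2, $D(\mu,f;\tilde\mu,\tilde f)\le C\delta^{\theta(s)}$.

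*Proof.* For $0\le\phi\le1$ we have $\int\phi\,d\mu^u=(A^\phi/\rho)(Q_\mu(u))$ for almost every $u$. By (4), $W_2(\rho,\tilde\rho)\le C(1+|\xi|)\delta$. Lemmas A.2–A.4 and (6) therefore give
$$\mathbb E_\beta\int_0^1\Big|\int\phi\,d\mu^u-\int\phi\,d\tilde\mu^u\Big|\,du\lesssim\epsilon_\beta+\mathbf E|\phi(X)-\phi(\tilde X)| .$$
Take $\phi=\mathbf 1\{x_i>z\}$ and integrate over $z\in[-1,1]$. On the left this produces $W_1(\pi^i_\#\mu^u,\pi^i_\#\tilde\mu^u)$. The last term becomes $\mathbf E|X_i-\tilde X_i|\le\delta$. Sum over $i$ and apply (7). ∎

**4. Arbitrary targets for the quadratic cost.**

Write $m_\nu(\xi,u)=\int y\,d\nu^u(y)$. The next identity is classical for smooth distributions [13]. We need it for all measures.

**Lemma A.6 (Gradient of the quantile).** For every $\nu\in\mathcal P(\mathcal X)$, we have $\nabla_\xi Q_\nu=m_\nu$ for almost every $(\xi,u)$.

*Proof.* The function $Q=Q_\nu$ is $1$-Lipschitz in $\xi$. By the theorems of Rademacher and Fubini, for almost every $\xi$ the gradient exists for almost every $u$. Fix such a $\xi$.

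Suppose that $u<u'$, that $Q(\xi,u)=Q(\xi,u')$, and that both gradients exist. They then agree, because $Q(\cdot,u')-Q(\cdot,u)\ge0$ attains its minimum at $\xi$. Hence $\nabla_\xi Q$ is almost everywhere a function of $Q$, as is $m_\nu$.

For $\varphi\in C^1(\mathbb R)$, differentiate the identity $\int_0^1\varphi(Q)\,du=\int\varphi(g)\,d\nu$ in $\xi$. This gives $\int_0^1\varphi'(Q)(\nabla_\xi Q-m_\nu)\,du=0$. Since $\varphi'$ is an arbitrary continuous function, the claim follows. ∎

**Proposition A.7.** Let $p=2$. Under the assumptions of step 2, if $W_2(\nu,\tilde\nu)\le\delta$, then
$$|J_\eta(\mu,\nu;f)-J_\eta(\tilde\mu,\tilde\nu;\tilde f)|\le C\delta^{\theta(s)}.$$

*Proof.* We have
$$J_\eta(\mu,\nu;f)=\int|x|^2d\mu+\int|y|^2d\nu-2\,\mathbb E\int_0^1\langle m_\mu,m_\nu\rangle\,du .$$
The second moments change by $O(\delta)$. Put $Z=Q_\nu-\tilde Q_{\tilde\nu}$, so that $\|Z(\xi,\cdot)\|_{L^2(0,1)}\le C(1+|\xi|)\delta$. By Lemma A.6,
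$$\langle m_\mu,m_\nu\rangle-\langle\tilde m_{\tilde\mu},\tilde m_{\tilde\nu}\rangle=\langle m_\mu-\tilde m_{\tilde\mu},\tilde m_{\tilde\nu}\rangle+\langle m_\mu,\nabla_\xi Z\rangle .$$
Proposition A.5 controls the first term. For the second, we smooth $m_\mu$ and integrate by parts.

Let $Q_*$ be the quantile function of $\rho_*$, and put $\Psi_i(\xi,u)=(A_*^{x_i}/\rho_*)(Q_*(u))\in[-1,1]$. Peyre's inequality [14, Theorem 1] states that
$$W_2(\rho_*,\rho)\le2\sup\Big\{\int\varphi\,(\rho-\rho_*):\int(\varphi')^2\rho_*\le1\Big\}.$$
Since $\rho-\rho_*=-\alpha^2\rho_*''$, the right side is at most $2\alpha^2\mathcal I(\rho_*)^{1/2}$. Apply Lemma A.4 with $A=A^{(1+x_i)/2}$ and $(\tilde A,\tilde\rho)=(A_*,\rho_*)$. Together with (9), it gives
$$\mathbb E_\beta\int_0^1|m_\mu-\Psi|\,du\lesssim\epsilon_\beta+\alpha^2N\alpha^{\sigma-2}=2\epsilon_\beta .$$
As $|\nabla_\xi Z|\le2$, we may replace $m_\mu$ by $\Psi$ at this cost.

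The distribution function of $\rho_*$ is $C^1$ in $(\xi,t)$, with positive $t$-derivative. By the implicit function theorem, $\nabla_\xi Q_*=\Psi$. Hence $\Psi$ is locally Lipschitz in $\xi$. At every $\xi$ for which $g_\#\mu$ has no atoms, $A_*^\phi$ is differentiable in $(\xi,t)$, with $\partial_{\xi_i}A_*^\phi=-(A_*^{x_i\phi})'$. The chain rule then gives
$$\partial_{\xi_i}\Psi_i=-\frac{(A_*^{x_i^2})'-2\Psi_i\,(A_*^{x_i})'+\Psi_i^2\,\rho_*'}{\rho_*}\bigg|_{t=Q_*(u)} .$$
This expression is bounded by $C/\alpha$. Moreover,
$$\int_0^1|\operatorname{div}_\xi\Psi|^2\,du\le C\sum_\phi\mathcal I(A_*^\phi),$$
where $\phi$ runs over the functions $1$, $(1+x_i)/2$ and $x_i^2$. Here we used $0\le A_*^\phi\le\rho_*$.

Gaussian integration by parts, Cauchy–Schwarz and (9) now give
$$\begin{aligned}\Big|\mathbb E_\beta\int_0^1\langle\Psi,\nabla_\xi Z\rangle\,du\Big|&=\Big|\mathbb E_\beta\int_0^1Z\,\big(\beta^{-2}\langle\Sigma^{-1}\xi,\Psi\rangle-\operatorname{div}_\xi\Psi\big)\,du\Big|\\&\lesssim\delta/\beta+\delta(N\alpha^{\sigma-2})^{1/2}.\end{aligned}$$
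The proposition follows from (6) and (7). ∎

**5. Measures below dimension one.**

**Proposition A.8.** Let $\tilde\mu$ be arbitrary, and put $\delta=W_1(\mu,\tilde\mu)+\|f-\tilde f\|_\infty$. If $\mu$ has at most $n$ support points, then $D(\mu,f;\tilde\mu,\tilde f)\le Cn\delta$. If $\mu\in\mathcal C_s(K)$ with $s<1$, then $D(\mu,f;\tilde\mu,\tilde f)\le C\delta^{1-s}$.

*Proof.* Let $(X,\tilde X)$ be optimal for $W_1$. Almost surely $g$ separates the atoms of $\mu$. List them as $z_1,z_2,\dots$ in increasing order of $g$, and put $\ell(z_k)=\sum_{j<k}|z_{j+1}-z_j|$. Then $|z_j-z_k|\le|\ell(z_j)-\ell(z_k)|$.

Let $R(t)$ be the atom whose $g$-value is nearest to $t$, with ties broken downward. Put $X'=R(\tilde g(\tilde X))$. Since $\mu^u$ is the point mass at $R(Q_\mu(u))$,
$$\int_0^1W_1(\mu^u,\tilde\mu^u)\,du\le\int_0^1\big|\ell(R(Q_\mu))-\ell(R(\tilde Q_{\tilde\mu}))\big|\,du+\mathbf E|X'-\tilde X| .$$
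The function $\ell\circ R$ is nondecreasing. The integral on the right is therefore the $W_1$-distance between the laws of $\ell(X)$ and $\ell(X')$. So the right side is at most $2\,\mathbf E|\ell(X)-\ell(X')|+\delta$.

Every atom $z$ from $X$ to $X'$ in the list satisfies $|g(z)-g(X)|\le2|V|$. Consequently
$$|\ell(X)-\ell(X')|\le2\sum_z|z-X|\,\mathbf 1\{|g(z)-g(X)|\le2|V|\}.$$
By (4) and (5), each summand has expectation at most $C\delta$. This proves the first claim.

For the second claim we may assume $0<\delta\le1$. Compare both $\mu$ and $\tilde\mu$ with an $n$-point approximation of $\mu$. This gives $D\le Cn(2Kn^{-1/s}+\delta)$. Take $n=\lceil\delta^{-s}\rceil$. ∎

**Proposition A.9.** Let $\mu$ be concentrated on a Borel set of zero one-dimensional Hausdorff measure. If $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly, and $f_k\to f$ in $\mathcal F$, then $J_\eta(\mu_k,\nu_k;f_k)\to J_\eta(\mu,\nu;f)$.

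*Proof.* For such a $\mu$ and any Lipschitz $f$, the map $f+\langle\xi,\cdot\rangle$ is injective on a Borel set of full $\mu$-measure, for Lebesgue almost every $\xi$ [15, Theorem 1.4]. By Fubini's theorem, almost every $\xi$ also satisfies
$$(\nu\otimes\nu)\{(y,y'):y\ne y',\ g(y)=g(y')\}=0 .$$
The conditional law of $\nu$ over each atom of $g_\#\nu$ is then a point mass. Fix $\xi$ with both properties.

Let $(X,Y,U)$ be distributed according to a subsequential weak limit of $\mu_k^u\otimes\nu_k^u\,du$. Then $X\sim\mu$, $Y\sim\nu$, and $U$ is uniform. The slicers converge uniformly and the quantile functions converge in $L^1$. Hence $g(X)=Q_\mu(U)$ and $g(Y)=Q_\nu(U)$ almost surely.

By injectivity, $X$ is a function of $U$, and its conditional law is the point mass $\mu^U$. Where $g(Y)$ is not an atom of $g_\#\nu$, the variables $U$ and $g(Y)$ determine each other. Where it is an atom, it determines $Y$. In both cases the conditional law of $Y$ given $U$ is $\nu^U$.

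Thus $(X,Y)\sim\gamma_g$, and the lifted plans converge weakly. Dominated convergence in $\xi$ finishes the proof. ∎

**6. Transfer of optimal slicers.**

*Proof of Theorem 3.4.* The first inequality in (1) is immediate. Since $J_\eta$ is bounded, we may assume $0<\tau\le1$. Part 1 follows from (3) and Propositions A.5 and A.7. Part 2 follows from (3) and Proposition A.8.

These propositions also allow the slicer to vary. Together with Proposition A.9 and the symmetry of $J_\eta$, they show that $J_\eta$ is jointly continuous at $(\mu_2,\nu_2,f)$ for every $f\in\mathcal F$, along the pairs allowed in part 3.

We conclude by Berge's argument, as in [1]. Suppose (T) fails. Then there are allowed pairs converging to $(\mu_2,\nu_2)$, with minimizers $f_k$ at distance at least $\varepsilon$ from every minimizer for $(\mu_2,\nu_2)$. A subsequence of $(f_k)$ converges in $\mathcal F$. By joint continuity its limit is a minimizer for $(\mu_2,\nu_2)$, a contradiction. ∎

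## Appendix B. Sharpness

**1. Two parallel segments.**

Let $v,w$ be orthonormal eigenvectors of $\Sigma$. Given $\beta$, the variables $\xi_v=\langle\xi,v\rangle$ and $\xi_w=\langle\xi,w\rangle$ are independent centered Gaussians. Put $b=\frac12\min\{L,M\}$ and $f_b(x)=b\langle v,x\rangle$, so that $f_b\in\mathcal F$. For small $r>0$ let
$$S_0=\{tw:0\le t\le r\},\qquad S_1=\tfrac12v+S_0 .$$
Let $\lambda_r$ be the uniform probability measure on $S_0\cup S_1$. With $h=r/n$, let $\lambda_{r,n}$ be uniform on the $2n$ points $jhw$ and $\frac12v+jhw$, $1\le j\le n$. Then $W_\infty(\lambda_r,\lambda_{r,n})\le h$.

The perturbed slicer almost surely separates finitely many points. Hence $J_\eta(\lambda_{r,n},\lambda_{r,n};\cdot)\equiv0$, and $f=0$ is optimal for this pair.

**Lemma B.1 (Tilting).** Let $G:\mathbb R^2\to[0,C_0]$ be measurable, with $G(t,z)=0$ for $|t|>b/8+2r|z|$. Suppose that $\int G(t,z)\,dt\ge r/C_0$ whenever $2L\le|z|\le3L$. Then, for $r\le r_0$,
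$$\mathbb E\big[G(\xi_v,\xi_w)-G(\xi_v+b,\xi_w)\big]\ge cr,$$
where $c,r_0>0$ may also depend on $C_0$.

*Proof.* The event $|\xi_w|>b/(16r)$ has probability $O(r^2)$. Outside it, $G(\cdot,\xi_w)$ is supported in $[-b/4,b/4]$. Let $\varphi_\beta$ be the conditional density of $\xi_v$. Given $(\beta,\xi_w)$, the expected difference is then
$$\int G(t,\xi_w)\big(\varphi_\beta(t)-\varphi_\beta(t-b)\big)dt\ge\big(\varphi_\beta(b/4)-\varphi_\beta(3b/4)\big)\int G(t,\xi_w)\,dt\ge0 .$$
It is at least $cr$ on the event $\{1\le\beta\le2,\ 2L\le|\xi_w|\le3L\}$, which has positive probability. ∎

For fixed $g$, let $\Phi(\kappa)$ be the cost of the lifted plan from $\kappa$ to itself, extended to finite measures by $\Phi(a\kappa)=a\Phi(\kappa)$. Conditioning a sum of two measures on the value of $g$ gives
$$\Phi(\kappa_0+\kappa_1)=\Phi(\kappa_0)+\Phi(\kappa_1)+\int\frac{\rho_0\rho_1}{\rho_0+\rho_1}\,(2k_{01}-k_{00}-k_{11}).\tag{11}$$
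Here $\rho_j$ is the density of $g_\#\kappa_j$ with respect to a common dominating measure, against which the integral is taken. The number $k_{ij}(t)$ is the mean cost between independent samples of $\kappa_i$ and $\kappa_j$, both conditioned on $g=t$.

*Proof of Theorem 3.5(3).* Let $f\in\mathcal F$ satisfy $\|f\|_\infty\le b/32$. Define $f^+=f$ on $S_0$ and $f^+=f+b/2$ on $S_1$. This function is $L$-Lipschitz and bounded by $M$, so it extends to an element of $\mathcal F$.

Apply (11) to the two halves of $\lambda_r$ with slicer $f$, and call the last term $G(\xi_v,\xi_w)$. Replacing $f$ by $f^+$ leaves the first two terms unchanged and turns the last one into $G(\xi_v+b,\xi_w)$.

We check the hypotheses of Lemma B.1, uniformly in $f$ and small $r$. First, $c\le2k_{01}-k_{00}-k_{11}\le C$, so $0\le G\le C$. Second, the projections of the segments are disjoint if $|\xi_v|>b/8+2r|\xi_w|$. Third, if $2L\le|\xi_w|\le3L$, then $g$ is monotone on each segment, with slope between $L$ and $4L$ in absolute value. Each half of $\lambda_r$ then projects to a density that is at least $1/(8Lr)$ on an interval of length at least $Lr$. Integrating the overlap over $\xi_v$ gives $\int G(t,\xi_w)\,dt\ge cr$.

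Therefore, for small $r$,
$$J_\eta(\lambda_r,\lambda_r;f)-J_\eta(\lambda_r,\lambda_r;f^+)\ge cr.\tag{12}$$
So no minimizer for $(\lambda_r,\lambda_r)$ lies within $b/32$ of $0$. But $0$ is a minimizer for $(\lambda_{r,n},\lambda_{r,n})$, and these pairs converge to $(\lambda_r,\lambda_r)$. ∎

**2. The exponent below dimension one.**

*Proof of Theorem 3.5(1) for $s<1$, and of part (2).* Let $\mu_1=\nu_1=\mu_2=\lambda_{r,n}$. Obtain $\nu_2$ from $\lambda_{r,n}$ by translating the atoms on $S_1$ by $hw$. Then $0<\tau\le h$.

Take $f=0$ and $(\xi_v,\xi_w)=(t,z)$, and put $\zeta=t/(2hz)$, which almost surely is not an integer. In units of $hz$, the atoms on $S_0$ project to the integers $i$. Those on $S_1$ project to $j+\zeta$ before the translation and to $j+\zeta+1$ after it.

The two sorted lists therefore differ by disjoint adjacent transpositions, one for each pair with $i-j=\lceil\zeta\rceil$. There are $(n-|\lceil\zeta\rceil|)_+$ such pairs. Each contributes between $c/n$ and $C/n$ to the cost, and all other ranks together contribute $O(h)$.

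Let $G(t,z)$ be the contribution of the transpositions. It is bounded and vanishes for $|t|>2r|z|$. Also
$$\int G(t,z)\,dt\ge(c/n)\cdot2h|z|\,n^2=2cr|z|.$$
Replacing $f=0$ by $f_b$ replaces $t$ by $t+b$. For small $r$ and large $n$, Lemma B.1 gives
$$\mathcal E(\mu_2,\nu_2;0)\ge cr-Ch\ge\tfrac12cr .$$

Choose $r=n^{1-1/s}$. Then $h=n^{-1/s}$ and $r=h^{1-s}=nh$, which gives both lower bounds.

It remains to check membership in $\mathcal C_s(K)$. For $2\le k<2n$, each of the four measures is within $3r/k\le Ck^{-1/s}$ of a $k$-point measure. For $k\ge2n$ the error is zero, and for $k=1$ it is at most $1$. ∎

**3. The exponent above dimension one.**

*Proof of Theorem 3.5(1) for $1<s<d$.* Fix $r\le1/8$ for which (12) holds, and a small $\varepsilon\le1/8$. Let $\kappa_1$ and $\kappa_2$ be the convolutions of $\lambda_{r,n}$ and $\lambda_r$, respectively, with the uniform probability measure on $B(0,\varepsilon/n)$. Let $\kappa_0$ be uniform on $B(-v/2,\varepsilon)$. Put
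$$a=n^{-(s-1)/2},\qquad\mu_i=\nu_i=(1-a)\kappa_0+a\kappa_i\quad(i=1,2).$$
Then $\tau\le2\sqrt a\,r/n\le n^{-(s+3)/4}$.

*Energy.* In this paragraph constants may depend on $r$ and $\varepsilon$. Since $s<d$, the uniform law on $B(z,\varepsilon/n)$ has $s$-potential at most $C\max\{\varepsilon/n,|x-z|\}^{-s}$ at $x$. Both $\lambda_r$ and $\lambda_{r,n}$ give mass at most $Ct$ to balls of radius $t\ge\varepsilon/n$. Hence $\kappa_1$ and $\kappa_2$ have energy at most $Cn^{s-1}=Ca^{-2}$. Their supports are separated from that of $\kappa_0$. So $\mu_1,\mu_2\in\mathcal C_s(K)$ with $K$ independent of $n$.

*Cost.* Let $f\in\{0,f_b\}$, and apply (11) to the two components of $\mu_i$. The bulk term $(1-a)\Phi(\kappa_0)$ is the same for $i=1,2$. The other terms behave as follows.

- The cross term is at most $Ca\,\kappa_i\{x:g(x)\in g(\operatorname{supp}\kappa_0)\}$ in absolute value. By (5), its expectation is $O(a\varepsilon)$.
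- By (3) and Proposition A.8, comparing with $\lambda_{r,n}$, we have $\mathbb E\,\Phi(\kappa_1)\le Cn\cdot\varepsilon/n=C\varepsilon$.
- As $n\to\infty$, $\mathbb E\,\Phi(\kappa_2)\to J_\eta(\lambda_r,\lambda_r;f)$.

To verify the last point, fix $\xi$ with $\xi_w\ne0$. Since $g$ is linear, the projected densities of the two tubes converge in $L^1$ to those of the segments. Each point of a tube is within $o(1)$ of the point with the same $g$-value on the line through the corresponding segment. So all terms in (11), applied to the two tubes, converge. Dominated convergence then applies in $\xi$.

Combining these facts,
$$J_\eta(\mu_2,\nu_2;f)-J_\eta(\mu_1,\nu_1;f)=a\big(J_\eta(\lambda_r,\lambda_r;f)+O(\varepsilon)+o(1)\big).$$
Subtract the case $f=f_b$ from the case $f=0$. The resulting left side is at most $2\Delta$. For $f=0$, the function $f^+$ agrees with $f_b$ on the segments. So (12) gives
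$$2\Delta\ge a\,(cr-C\varepsilon-o(1)).$$
Fixing $\varepsilon$ small enough, we obtain $\Delta\ge c'a\ge c'\tau^{2(s-1)/(s+3)}$ for large $n$. This settles $1<s\le5$.

For $5<s<d$, fix $n$ so large that $J_\eta(\kappa_2,\kappa_2;0)>J_\eta(\kappa_2,\kappa_2;f_b)$. Let $\mu_1=\nu_1=\kappa_2$, and let $\mu_2=\nu_2$ be its image under $x\mapsto(1-t)x$, with $t\downarrow0$. The energies stay bounded and $\tau\le2t$. For linear slicers, the dilation multiplies $J_\eta$ by $(1-t)^p$. Hence $\Delta\ge c't$. ∎

## Appendix C. Transferability of Mini-batch Training

**1. The upper bound in Theorem 3.6.**

By symmetry it suffices to change the source and keep the target $\nu$ fixed. Almost surely, distinct sample points have distinct $g$-values.

Given $\xi$, generate the target batch by drawing independent uniform levels $u$ and then points from $\nu^u$. The point of rank $k$ has law $\int_0^1\nu^u\,b_k(u)\,du$, where $b_k$ is the $\mathrm{Beta}(k,B-k+1)$ density. Let $a_k(x)$ be its mean cost to $x$. Each $a_k$ is $C$-Lipschitz.

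For $1\le k<B$, the difference $b_k-b_{k+1}$ is the derivative of the unimodal function $\binom Bku^k(1-u)^{B-k}$. Its $L^1$ norm is twice the maximum of that function. Stirling's formula therefore gives
$$\operatorname{Lip}(a_{k+1}-a_k)\le C\|b_{k+1}-b_k\|_1\le Cw_k,\qquad w_k=k^{-1/2}+(B-k)^{-1/2}.$$

Fix $B-1$ source points, and list them as $z_1,\dots,z_{B-1}$ in increasing order of $g$. If a further point $x$ is inserted at rank $k$, then $B$ times the mean batch cost is
$$T(x,k)=a_k(x)+\sum_{j<k}a_j(z_j)+\sum_{j\ge k}a_{j+1}(z_j).$$
We have
$$T(x,k+1)-T(x,k)=(a_{k+1}-a_k)(x)-(a_{k+1}-a_k)(z_k).$$
Replacing $x$ by $\tilde x$, each inserted at its correct rank, thus changes $T$ by at most
$$C|x-\tilde x|+C\sum_jw_j\,|z_j-x|\,\mathbf 1\{|g(z_j)-g(x)|\le|g(\tilde x)-g(x)|\}.\tag{13}$$

We bound the expectation of this sum by a counting argument in the spirit of the bound on small semispaces in [16]. Use $|z-x|\le\sum_e\langle z-x,e\rangle_+$, where $e$ runs over the $2d$ signed coordinate vectors. Fix $e$, and keep only the $m\le B-1$ points with $\langle z-x,e\rangle>0$. Let $q_1(\xi)\le\dots\le q_m(\xi)$ be their sorted values of $g(z)-g(x)$.

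Along any line in direction $e$, each $q_l$ is increasing and piecewise affine. For almost every $\xi$, its right derivative $\partial_eq_l$ equals $\langle z-x,e\rangle$ for the kept point $z$ of rank $l$. If that point has rank $j$ among all $B-1$ points, then $j\ge l$ and $B-j\ge m+1-l$. The contribution of $e$ to the sum in (13) is therefore at most $H\big(\xi,C|x-\tilde x|(1+|\xi|)\big)$, where
$$H(\xi,a)=\sum_{l=1}^m\big(l^{-1/2}+(m+1-l)^{-1/2}\big)\,\partial_eq_l(\xi)\,\mathbf 1\{|q_l(\xi)|\le a\}.$$

By monotonicity of the $q_l$, we have $\int H(\xi+te,a)\,dt\le8\sqrt B\,a$. Lemma A.1 shows that (13) has expectation at most $C\sqrt B\,|x-\tilde x|$, uniformly in the fixed points.

Now couple the two source batches by i.i.d. copies of an optimal $W_1$ coupling, and replace the points one at a time. Each of the $B$ replacements changes the expected cost by at most $B^{-1}C\sqrt B\,W_1(\mu_1,\mu_2)$. This proves the Lipschitz bound.

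For fixed measures, $J_{\eta,B}$ is continuous in $f$ by dominated convergence, since the ordering of a batch is almost surely locally constant in $f$. Hence $J_{\eta,B}$ is jointly continuous, and (T) follows as in step 6 of Appendix A.

**2. The lower bound in Theorem 3.6.**

Take $f=0$ and fix a small $r$. For two batches from $\lambda_{r,n}$, consider the fraction of ranks that carry different atoms. It is at most the sum, over the $2n-1$ gaps between projected atoms, of the absolute differences of the two empirical distribution functions. Each difference has mean at most $B^{-1/2}$. So
$$J_{\eta,B}(\lambda_{r,n},\lambda_{r,n};0)\le Cn/\sqrt B .$$

For two batches from $\lambda_r$, condition on $\xi$, on the target batch, and on the $g$-values of the source batch. A source point with value in $g(S_0)\cap g(S_1)$ lies on either segment with probability $\frac12$. Its mean cost is therefore at least $c$. This overlap has positive expected mass, so $J_{\eta,B}(\lambda_r,\lambda_r;0)\ge c_1>0$ for all $B$.

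For large $B$, take $n=\lfloor c_1\sqrt B/(2C)\rfloor$. The two objectives then differ by at least $c_1/2$, while $W_\infty(\lambda_r,\lambda_{r,n})\le r/n=O(B^{-1/2})$. So the Lipschitz constant is at least of order $\sqrt B$. ∎
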